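\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,float,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\AAA}{\mathcal A}
\newcommand{\BBB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\View}{\mathrm{View}}
\newcommand{\Sim}{\texttt{Sim}}
\newcommand{\help}{\texttt{Helper}}
\newcommand{\Lad}{\texttt{Ladder}}
\newcommand{\EV}{\texttt{EverlastingVote}}

\title{Truly-Everlasting Private Online Prediction\\ with Polynomially Many Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
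In private online prediction, introduced by Kaplan et al.\ [2023], users arrive one at a time. Each receives a predicted label for her own example, and this example must stay hidden from all other users. Without privacy, a class of Littlestone dimension $d$ can be predicted forever with $d$ mistakes. With privacy, the known general bounds either grow with the time horizon $T$ or are doubly exponential in $d$ [Sanyal, 2026]. We show that both costs can be avoided at once.
\begin{itemize}
\item {\bf A polynomial bound with no time horizon.} We transform any deterministic learner with mistake bound $d$ into an $(\eps,\delta)$-private predictor that makes $\tilde O\big(\frac{d^2}{\eps^2}\log^2\frac1\delta\big)$ mistakes on an infinite, adaptively chosen, realizable stream. The transformation is black-box and efficient. Its memory and its time per round are also independent of $T$.
\item {\bf Robustness.} The predictor never halts. After any amount of poisoned data, nearly the same bound holds again on every realizable stretch of the stream.
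\item {\bf Bandit feedback.} A polynomial bound independent of $T$ holds even when the predictor is told only whether it was right.
\end{itemize}
Our starting point is an idea of Stemmer [2024]: queries that cause privacy loss to the stored data can be used to replace that data. We show how to impose this exchange on an arbitrary learner.
\end{abstract}

\section{Introduction}

In the mistake-bound model of \citet{Lit88}, a learner repeatedly receives a point, predicts its label, and is then shown the correct label. If the labels agree with some concept in a class of Littlestone dimension $d$, then $d$ mistakes suffice however long the process runs. We ask whether a guarantee of this kind survives when each example belongs to a user whose privacy must be protected, in the following sense.

\begin{definition}[\citet{DMNS06}]
Random variables $U,V$ are {\em $(\eps,\delta)$-indistinguishable} if $\Pr[U\in F]\le e^\eps\Pr[V\in F]+\delta$ for all events $F$, and likewise with $U$ and $V$ exchanged. An algorithm is {\em $(\eps,\delta)$-differentially private (DP)} if its outputs on any two inputs that differ in one record are $(\eps,\delta)$-indistinguishable.
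\end{definition}

If the learner has to publish a hypothesis in every round, as in \citet{GL21}, then the answer is negative. \citet{CLNSS24} proved that $\Omega(\log T)$ mistakes are needed over $T$ rounds already for point functions, when $\delta$ is of order $1/\log T$ or smaller. \citet{San26} gave a lower bound that grows with $T$, for small enough $\delta$, for every class with $d\ge2$.

\citet{KMMNS23} proposed a model in which nothing is published and each user sees only her own prediction. Privacy is required against an adaptive coalition of all the other users, which is an interactive form of joint differential privacy \citep{KPRU14}. We refer to this model as {\em private online prediction}.

\begin{theorem}[\citet{KMMNS23}, informal]\label{thm:kaplan}
Every class of Littlestone dimension $d$ has a private online predictor that, with probability $1-\beta$, makes $\tilde O\big(\frac{d^2}{\eps^2}\log^2\frac1\delta\log^2\frac T\beta\big)$ mistakes in $T$ rounds.
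\end{theorem}

In this model the dependence on $T$ is not inherent. \citet{CLNSS24} removed it for point functions. Recently it was removed for all Littlestone classes, at a steep price in the dimension.

\begin{theorem}[\citet{San26}, informal]\label{thm:sanyal}
Every class of Littlestone dimension $d$ has a jointly private predictor that makes at most $2^{2^{c(d+1)^2}}\cdot\frac1{\eps^2}\log^2\frac2{\eps\delta}$ expected mistakes against oblivious adversaries, for all $T$. Here $c$ is an absolute constant.
\end{theorem}

These results leave open the following question.
\begin{center}
{\em Can the number of mistakes be both independent of $T$ and polynomial in $d$?}
\end{center}

\subsection{Our Contributions}

We show that it can. Up to logarithmic factors in $d/\eps$, the bound of Theorem~\ref{thm:kaplan} holds with $T$ deleted.

\begin{theorem}[informal]\label{thm:intro}
Given black-box access to a deterministic learner with mistake bound $d$, one can efficiently implement an $(\eps,\delta)$-private online predictor whose expected number of mistakes on an infinite realizable stream is
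$$O\left(\frac{d^2\log(2d)}{\eps^2}\cdot\log\frac1\delta\cdot\log\frac d{\eps\delta}\right).$$
With probability $1-\beta$, the same bound holds up to an additive $O(\log\frac1\beta)$. Privacy and utility both hold against adaptive adversaries, and privacy holds whether or not the stream is realizable.
\end{theorem}

This improves the dependence on $d$ in Theorem~\ref{thm:sanyal} from doubly exponential to nearly quadratic. It also allows arbitrary label sets and partial concepts. For example, the Perceptron yields an efficient private predictor for halfspaces with margin $\gamma$ that makes $\tilde O(\gamma^{-4}\eps^{-2}\log^2\frac1\delta)$ mistakes in total, in any dimension.

\paragraph{Why the horizon is hard to remove.}
The predictor behind Theorem~\ref{thm:kaplan} takes a noisy vote among copies of a non-private learner. Every close vote spends privacy budget. An unrealizable stream can force close votes indefinitely, so the predictor privately counts them and halts when there have been too many. Such a stopping rule carries a dependence on $T$. Indeed, \citet{CLNSS24} showed that privately halting after roughly $\kappa$ events requires $\kappa=\Omega(\log T)$, for small constant $\eps$ and $\delta\le\frac1{100\kappa}$. We therefore need a predictor that can afford infinitely many close votes.

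\paragraph{Exchanging privacy loss for new data.}
A similar need arises in private everlasting prediction \citep{NNSY23}, where a labeled i.i.d.\ sample is followed by an endless stream of unlabeled queries. For axis-aligned rectangles, \citet{Ste24} noticed that a query is costly only if it falls among the stored boundary points, and that such a query can then serve as a boundary point itself. A stored record is thus retired by the same queries that expose it, and no global budget is needed.

That argument relies on the geometry of intervals. Our main step is to obtain the same exchange with no geometry. Consider two runs of a learner, with and without a particular user. A later query reveals something about this user only if the runs disagree on it, and then at least one run errs. So we want a learner whose own errors push out its old data. We construct one, called \Lad, in which {\em any} two states become identical after $O(d\log(2d))$ total loss, on {\em any} continuation of the stream. We then combine copies of it by a vote with bounded noise.

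\paragraph{Robustness and bandit feedback.}
Since our predictor forgets, it also recovers from poisoning. On any realizable stretch of the stream, whatever came before, its mistake bound is larger than that of Theorem~\ref{thm:intro} by only an $O(\log(2d))$ factor. With a suitable base learner, each corrupted example inside the stretch costs $O(\log(2d))$ further mistakes (Corollary~\ref{cor:noise}). The construction also extends to bandit feedback over $K$ labels, where it makes $\tilde O(K^2d^2\eps^{-2}\log^2\frac1\delta)$ mistakes, with $d$ the non-private bandit mistake bound (Theorem~\ref{thm:bandit}).

\paragraph{What remains open.}
Section~\ref{sec:lower} shows that $\Omega(\frac d\eps\log\frac1\delta)$ mistakes can be necessary. Our upper bound is roughly the square of this, and we do not close the gap.

\section{Preliminaries}

\paragraph{Notation.}
We write $X$ for the domain, $Y$ for the label set, and $H_n=\sum_{i\le n}1/i$. An {\em example} is a pair $(x,y)\in X\times Y$. Throughout, $d\ge1$ is an integer, $0<\eps\le1$, and $0<\delta\le\frac12$.

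\subsection{Preliminaries from private online prediction}

A sequence of examples is {\em realizable} by a class $C$ if each finite prefix agrees with some concept in $C$. A {\em learner} is a map $\AAA:(X\times Y)^*\times X\to Y$. It {\em errs} at position $t$ of a sequence if $\AAA\big(((x_i,y_i))_{i<t},\,x_t\big)\neq y_t$. It has {\em mistake bound $d$} if it errs at most $d$ times on every realizable sequence. The smallest achievable $d$ is the Littlestone dimension of $C$. This is due to \citet{Lit88} for binary classes, to \citet{DSBS15} for general label sets, and to \citet{AHHM21} for partial concepts.

We fix $\AAA$ and $d$, and use realizability only through the following property.

\begin{definition}
A sequence is {\em legal} if $\AAA$ errs at most $d$ times on each of its finite subsequences.
\end{definition}

If $\AAA$ has mistake bound $d$, then every realizable sequence is legal.

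An {\em online predictor} is a randomized stateful algorithm that in round $t=1,2,\dots$ receives $x_t$, outputs $\hat y_t$, and receives $y_t$. It makes a {\em mistake} if $\hat y_t\ne y_t$. It is not told the number of rounds.

\begin{definition}[Private online predictor \citep{KMMNS23}]\label{def:priv}
Consider the following game with a secret bit $b$, played for $T$ rounds between a predictor and an adaptive adversary $\BBB$. At the start of at most one round, $\BBB$ declares that round to be the {\em challenge}.
\begin{enumerate}
\item In an ordinary round, $\BBB$ chooses $x_t$, sees $\hat y_t$, and chooses $y_t$.
\item In the challenge round, $\BBB$ chooses two examples $(x^0,y^0)$ and $(x^1,y^1)$. The round is played with $(x^b,y^b)$, and $\BBB$ does not see the prediction.
\end{enumerate}
Let $\View^b$ consist of the coins of $\BBB$ and the predictions it saw. The predictor is {\em $(\eps,\delta)$-private} if $\View^0$ and $\View^1$ are $(\eps,\delta)$-indistinguishable for every $\BBB$ and every $T$.
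\end{definition}

The examples in this game need not be realizable.

\section{Forgetful Learners}

This section defines the exchange that we need and shows that every learner can be modified to provide it. No randomness is involved yet.

\subsection{The definition}

A {\em weighted learner} is a deterministic stateful algorithm with two operations. A {\em query} $x$ returns a finitely supported probability vector $w$ on $Y$, and leaves the state unchanged. An {\em update} with $(x,y)$ may change the state. The {\em loss} of this update is $1-w(y)$, where $w$ is the answer to the query $x$ just before the update. A state is {\em reachable} if some sequence of updates, legal or not, leads to it.

\begin{definition}[Forgetfulness]\label{def:forget}
A weighted learner is {\em $B$-forgetful} if the following holds. Start two runs from any two reachable states, and give both the same arbitrary sequence of updates. Then the losses of the two runs, summed over all updates before which their states differ, total at most $B$.
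\end{definition}

The states may differ forever, but only if both runs predict almost perfectly, and then they nearly agree on the queries that are actually asked. A related notion is the {\em smoothness} of paging algorithms \citep{RS15}, which compares the total costs of runs on nearby inputs.

Restarting $\AAA$ after every $d+1$ errors does not make it forgetful. For instance, the usual learner for point functions errs on every element of a stream of distinct positive points, so two runs that restart out of phase remain out of phase forever. We need to discard old data at times on which all runs eventually agree.

\subsection{Making any learner forgetful}

Algorithm \Lad\ keeps up to $d+1$ training lists for $\AAA$, at most one of each length $0,\dots,d$. A list that errs absorbs the example and climbs one rung, where it overwrites any older list. Tokens determine which lists are used for prediction. Keeping copies that started at different times, and pruning those that have made similar progress, is familiar from sliding-window algorithms \citep{BO07} and from adaptive regret \citep{HS09}. Here the pruning also has to make different runs merge.

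\begin{algorithm}[H]
\caption{\bf \Lad}
{\bf State:} Rungs $0,1,\dots,d$. Rung $j$ is either vacant, or holds a list $L_j$ of $j$ examples and some number of tokens (possibly zero). Initially, rung $0$ holds the empty list and one token, and all other rungs are vacant.

\smallskip
{\bf Query $x$:} Return $w$, where $w(y)$ is the fraction of tokens lying on rungs $j$ with $\AAA(L_j,x)=y$.

\smallskip
{\bf Update $(x,y)$:} Call an occupied rung $j$ {\em wrong} if $\AAA(L_j,x)\ne y$.
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item Lift the list and the tokens off every wrong rung. Append $(x,y)$ to each lifted list.
\item For every wrong $j<d$, put what was lifted from rung $j$ on rung $j+1$. If a list remained on rung $j+1$, it is erased. Tokens that remained there are kept.
\item If rung $d$ was wrong, discard what was lifted from it. We call this an {\em overflow}.
\item If rung $0$ is vacant, put the empty list on it. After an overflow, add one new token to rung $0$.
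\end{enumerate}
\end{algorithm}

Tokens lie only on occupied rungs, and there is always at least one token, so queries are well defined. Set
$$\Lambda=2(d+1)H_{d+1}\qquad\text{and}\qquad B=4\Lambda .$$

\begin{theorem}\label{thm:ladder}
\Lad\ has the following properties.
\begin{enumerate}
\item\label{it:tokens} Every reachable state has at most $d+1$ tokens.
\item\label{it:init} From the initial state, its total loss on any legal sequence is at most $d$.
\item\label{it:any} From any reachable state, its total loss on any legal sequence is at most $\Lambda$.
\item\label{it:forget} It is $B$-forgetful.
\end{enumerate}
\end{theorem}

The analysis uses {\em markers}. A marker is an imaginary token that we place on rung $0$ between two updates. It moves and is discarded like a token, but has no effect on the algorithm. Its {\em lifetime} consists of the updates after its placement, up to and including the one that discards it. A lifetime may be infinite.

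\begin{observation}\label{obs:order}
Of any two tokens or markers, the one placed earlier is discarded no later than the other.
\end{observation}

\begin{proof}
The later one starts on the lowest rung. In an update each climbs at most one rung, and once they share a rung they move together. So the later one never overtakes the earlier one.
\end{proof}

\begin{lemma}\label{lem:overflow}
At most $d$ overflows occur after a marker is placed and before the update that discards it. Moreover, every reachable state has at most $d+1$ tokens.
\end{lemma}

\begin{proof}
Count the lists strictly above the marker. At placement there are at most $d$. A list on the marker's rung climbs only together with the marker, and a lower list climbs at most to the marker's rung. New lists enter on rung $0$. Hence the count never increases. An overflow that does not discard the marker removes a list from strictly above it, and so decreases the count. This proves the first claim.

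For the second claim, regard the oldest token now present as a marker. Every other token present was created by a distinct overflow that the oldest token survived.
\end{proof}

\begin{lemma}\label{lem:loss}
The total loss during the lifetime of a marker is at most $\Lambda$.
\end{lemma}

\begin{proof}
If there are $n$ tokens before an update, charge $1/n$ to each token on a wrong rung. These charges sum to the loss of the update. A token is charged at most $d+1$ times, because each time it climbs or is discarded.

Call a token {\em old} if it was present when the marker was placed, and {\em new} if it was created later. By Lemma~\ref{lem:overflow}, at most $d+1$ old tokens and $d$ new tokens are charged during the lifetime. By Observation~\ref{obs:order}, while the $i$th youngest old token is present, so are the $i-1$ younger old tokens. Each of its charges is therefore at most $1/i$. By the same observation, no new token is discarded before the marker. So whenever the $i$th new token is charged during the lifetime, the first $i$ new tokens are all present, and the charge is again at most $1/i$. The total is at most $(d+1)(H_{d+1}+H_d)\le\Lambda$.
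\end{proof}

\begin{lemma}\label{lem:below}
Place a marker in any reachable state. While it is present, its position and the lists and vacancies at or below that position are determined by the updates made since its placement. These lists are subsequences of those updates. The update that discards the marker is determined in the same way, and so are all lists and vacancies after that update.
\end{lemma}

\begin{proof}
We use induction on the updates. At placement the marker is on rung $0$, which holds the empty list. Suppose that the marker is on rung $m$ before an update with $(x,y)$. Rung $0$ holds the empty list again afterwards. For $1\le j\le m$, the new list or vacancy on rung $j$ depends only on $(x,y)$ and on the previous lists or vacancies on rungs $j-1$ and $j$.

Whether the marker moves depends only on $L_m$ and $(x,y)$. If it moves and $m<d$, then rung $m+1$ receives $L_m$ with $(x,y)$ appended, whatever it held before. If it moves and $m=d$, then the marker is discarded, and rungs $0,\dots,m$ are the entire ladder.
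\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
Item~\ref{it:tokens} is part of Lemma~\ref{lem:overflow}.

A list is extended only by an example on which it errs. Thus $\AAA$ errs at every position of every list, and the list discarded in an overflow makes $\AAA$ err $d+1$ times. On a legal sequence given from the initial state, there is therefore no overflow. So there is a single token, and the total loss equals the number of rungs it climbs. This proves Item~\ref{it:init}.

For Item~\ref{it:any}, place a marker just before the legal sequence. If it were discarded, then by Lemma~\ref{lem:below} the list discarded with it would be a subsequence of the legal sequence, which is impossible. Now apply Lemma~\ref{lem:loss}.

For Item~\ref{it:forget}, place a marker in each of the two runs. By Lemma~\ref{lem:below} the markers have the same lifetime. If this lifetime ends, then the runs have identical lists and vacancies. They keep having them, since the lists evolve independently of the tokens. At that moment place a second marker in each run. From now on the runs overflow in the same updates, so the tokens that they create from now on occupy identical positions. If the second lifetime ends too, then by Observation~\ref{obs:order} all earlier tokens are gone, and the two states are equal from then on.

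Hence every update before which the states differ belongs to one of two lifetimes. Lemma~\ref{lem:loss}, applied to two lifetimes in each of two runs, gives the bound $4\Lambda=B$.
\end{proof}

\section{New Constructions for Private Online Prediction}

We now turn \Lad\ into a private predictor, first with full feedback and then with bandit feedback.

\subsection{Additional preliminaries}

We use two standard facts, and include their short proofs.

\begin{lemma}\label{lem:mart}
Let $X_1,\dots,X_n\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$, and let $\mu_i=\E[X_i\mid\mathcal F_{i-1}]$. Then $\E\sum_i\mu_i=\E\sum_iX_i$, and for every $u\ge0$,
$$\Pr\Big[\sum_i\mu_i>2\sum_iX_i+2u\Big]\le e^{-u}.$$
\end{lemma}

\begin{proof}
The first claim is the tower rule. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E[e^{-X_i}\mid\mathcal F_{i-1}]\le e^{-\mu_i/2}$. Hence $\E\exp\big(\sum_i(\mu_i/2-X_i)\big)\le1$, and Markov's inequality gives the second claim.
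\end{proof}

The next lemma is composition for the Gaussian mechanism with adaptively chosen sensitivities; see, e.g., \citet{FZ21}.

\begin{lemma}\label{lem:gauss}
Algorithm \help\ holds a bit $b$. It answers a pair of reals $(u^0,u^1)$ with $u^b+\nu$, where $\nu\sim N(0,\sigma^2)$ is fresh. Suppose that an analyst adaptively submits a bounded number of pairs, which always satisfy $\sum_i(u_i^0-u_i^1)^2\le V$. If $r\ge1$ and $\sigma^2\ge4rV/\eps^2$, then the analyst's views for $b=0$ and $b=1$ are $(\eps,e^{-r})$-indistinguishable.
\end{lemma}

\begin{proof}
Fix the analyst's coins and the bit $b$. Let $\Delta_i=u_i^b-u_i^{1-b}$ and $\rho=\sqrt V/\sigma\le\eps/(2\sqrt r)$. The log-likelihood ratio of the answers, under $b$ against $1-b$, equals $S+\sum_i\Delta_i^2/(2\sigma^2)$, where $S=\sum_i\Delta_i\nu_i/\sigma^2$. Each $\Delta_i$ is fixed before $\nu_i$ is drawn, so $\exp\big(\lambda S-\lambda^2\sum_i\Delta_i^2/(2\sigma^2)\big)$ has mean $1$ for every $\lambda$. Thus $\E e^{\lambda S}\le e^{\lambda^2\rho^2/2}$, which gives $\Pr[S>\rho\sqrt{2r}]\le e^{-r}$. Outside this event, the log-likelihood ratio is at most $\rho\sqrt{2r}+\rho^2/2\le\eps/\sqrt2+\eps/8<\eps$.
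\end{proof}

\subsection{Full feedback}

\subsubsection{An overview of the construction}

Following \citet{KMMNS23}, suppose that we keep $k$ copies of a learner, query all of them on each point, and give the labeled example to one random copy. We take the copies to be instances of \Lad, and we clip the noise in the vote. Because of the clipping, a nearly unanimous vote is never overturned. So every mistake means that a constant fraction of the vote was wrong, and there are $O(kd)$ mistakes in total.

For privacy, note that the challenge example enters a single copy. A later round matters only if the two possible versions of this copy disagree. With probability $1/k$, the example of that round is then given to this very copy, which uses up part of the total loss $B$ that the versions can incur before they merge. So the total disagreement is about $kB$ over the entire infinite stream, and each unit of it shifts the normalized vote by $1/k$. Noise of scale about $\sqrt{B/k}/\eps$ hides these shifts. This is a small constant once $k\approx B/\eps^2$.

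Clipping makes the noise differ from a Gaussian, but we pay for this only in rounds where the versions disagree. The number of such rounds does not depend on $T$. The algorithm never has to count them, since the count appears only in the analysis. Finally, we use $r\approx\log\frac1\delta$ independent rows of $k$ copies, which makes the total disagreement better concentrated.

\begin{algorithm}[H]
\caption{\bf \EV}
{\bf Input:} A learner $\AAA$, parameters $d,\eps,\delta$, and a fixed default label $y_{\rm def}\in Y$.

{\bf Parameters:} Let $B=8(d+1)H_{d+1}$ and $r=\lceil\ln(13/\delta)\rceil$. Let $k$ be the smallest positive integer with
\begin{equation}\label{eq:k}
k\ \ge\ \frac{2048\,rB}{\eps^2}\Big(r+\ln\big(8krB(d+1)^2\big)\Big),
\end{equation}
and let $\sigma^2=16rB/(k\eps^2)$.
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item Initialize an array of copies of \Lad, with $r$ rows and $k$ columns.
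\item For $t=1,2,3,\dots$ do:
\begin{enumerate}[topsep=0pt,itemsep=0pt]
\item Receive $x_t$ and query all copies on it. Let $p_t$ be the average of the $rk$ answers.
\item Draw $\nu\sim N(0,\sigma^2)$, and let $Z_t$ be the point of $[-\frac18,\frac18]$ closest to $\nu$.
\item\label{step:out} If some label $y$ satisfies $p_t(y)+Z_t\ge\frac34$, output $\hat y_t=y$. Otherwise output $\hat y_t=y_{\rm def}$.
\item Receive $y_t$. For each row $a\in[r]$, draw a fresh uniform column $c_{t,a}\in[k]$, and update the copy in position $(a,c_{t,a})$ with $(x_t,y_t)$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

A label that passes the test in Step~\ref{step:out} has $p_t(y)\ge\frac58$, so at most one label passes. Solving \eqref{eq:k} gives
\begin{equation}\label{eq:kbound}
k=O\left(\frac{d\log(2d)}{\eps^2}\cdot\log\frac1\delta\cdot\log\frac d{\eps\delta}\right).
\end{equation}
The algorithm stores $O(rkd^2)$ examples. In each round it evaluates $\AAA$ on $O(rkd)$ lists, each of length at most $d$.

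\subsubsection{Privacy analysis of \EV}

\begin{theorem}\label{thm:privacy}
For every learner $\AAA$, algorithm \EV\ is $(\eps,\delta)$-private.
\end{theorem}

\begin{proof}
Fix $T$ and $\BBB$. We use the simulation method of \citet{CLNSS23}, in the form given to it by \citet{Ste24}. We describe a simulator \Sim\ that does not know $b$, but may call the algorithm \help\ of Lemma~\ref{lem:gauss}.

\paragraph{The simulator.}
Until the challenge, \Sim\ runs \EV\ against $\BBB$. In the challenge round it draws the columns $c_1^*,\dots,c_r^*$. It splits each copy $(a,c_a^*)$ into version $0$, updated with $(x^0,y^0)$, and version $1$, updated with $(x^1,y^1)$. In later rounds it draws the columns as usual, and updates both versions whenever a split copy is selected.

In a round $t$ after the challenge, let $w_{t,a}^0$ and $w_{t,a}^1$ be the answers to $x_t$ of the two versions in row $a$. Let $p_t^0$ and $p_t^1$ be the averages obtained by using version $0$, respectively version $1$, in all rows. For every label $y$,
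\begin{equation}\label{eq:sens}
|p_t^0(y)-p_t^1(y)|\le\frac r{rk}=\frac1k<\frac14 .
\end{equation}
Call $y$ a {\em candidate} if $\max\{p_t^0(y),p_t^1(y)\}\ge\frac58$. By \eqref{eq:sens}, a candidate has weight above $\frac38$ in both vectors, so there is at most one. If there is a candidate, denote it by $y_t^*$ and put
$$g_{t,a}=|w_{t,a}^0(y_t^*)-w_{t,a}^1(y_t^*)|,\qquad G_t=\sum_{a\in[r]}g_{t,a}.$$
In all other rounds put $g_{t,a}=G_t=0$. The simulator answers round $t$ by the first rule that applies.
\begin{enumerate}
\item If $\sum_{s\le t}G_s>4krB$, abort.
\item If there is no candidate, answer $y_{\rm def}$.
\item If $G_t=0$, then $p_t^0(y_t^*)=p_t^1(y_t^*)$. Draw $Z_t$, and answer $y_t^*$ if this common value plus $Z_t$ is at least $\frac34$. Otherwise answer $y_{\rm def}$.
\item Submit $\big(p_t^0(y_t^*),p_t^1(y_t^*)\big)$ to \help. Answer $y_t^*$ if the reply is at least $\frac34$, and $y_{\rm def}$ otherwise.
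\end{enumerate}
Let $U^b$ be the resulting view of $\BBB$, or a special symbol if \Sim\ aborts.

\paragraph{The simulation is private.}
A pair submitted in round $t$ has difference at most $G_t/(rk)\le1/k$. By the first rule, the squared differences therefore always sum to at most
$$\frac1k\cdot\frac{4krB}{rk}=\frac{4B}k=:V.$$
Since $\sigma^2=4rV/\eps^2$, Lemma~\ref{lem:gauss} shows that $U^0$ and $U^1$ are $(\eps,e^{-r})$-indistinguishable.

\paragraph{The simulation is nearly exact.}
Fix $b$. Consider the {\em exact process}, in which \Sim\ never aborts and \help\ clips its noise to $[-\frac18,\frac18]$. Only a candidate can pass the test in Step~\ref{step:out}. So in this process the unsplit copies, together with version $b$ of the split ones, form an execution of \EV\ in the game with bit $b$. In particular, the view of $\BBB$ is distributed as $\View^b$.

Run the exact process and the simulation with the same coins. They produce the same view unless one of the following happens in the exact process:
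\begin{enumerate}
\item[(i)] $\sum_tG_t>4krB$; or
\item[(ii)] $\sum_tG_t\le4krB$, and \help\ draws a noise of magnitude above $\frac18$.
\end{enumerate}

We first bound the probability of (i). Let $\ell_{t,a}^v=1-w_{t,a}^v(y_t)$ for $v\in\{0,1\}$. If $y_t=y_t^*$, then $g_{t,a}=|\ell_{t,a}^0-\ell_{t,a}^1|$. If $y_t\ne y_t^*$, then $w_{t,a}^v(y_t^*)\le\ell_{t,a}^v$ for both $v$. In either case,
\begin{equation}\label{eq:exchange}
g_{t,a}\le\ell_{t,a}^0+\ell_{t,a}^1 .
\end{equation}
Also, $g_{t,a}=0$ whenever the two versions in row $a$ are in the same state. After the challenge these versions receive the same updates, namely those of the rounds with $c_{t,a}=c_a^*$. Let $X_{t,a}=g_{t,a}\cdot\mathbf 1[c_{t,a}=c_a^*]$ after the challenge, and $X_{t,a}=0$ in all other rounds. By \eqref{eq:exchange} and forgetfulness (Theorem~\ref{thm:ladder}), we always have $\sum_tX_{t,a}\le B$ for every row $a$.

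Order the pairs $(t,a)$ lexicographically. Given everything that precedes the draw of $c_{t,a}$, the mean of $X_{t,a}$ is $g_{t,a}/k$. By Lemma~\ref{lem:mart} with $u=r$, except with probability $e^{-r}$,
$$\frac1k\sum_tG_t\le2rB+2r\le4rB .$$
So (i) has probability at most $e^{-r}$.

We turn to (ii). By Item~\ref{it:tokens} of Theorem~\ref{thm:ladder}, each $w_{t,a}^v(y)$ is a fraction with denominator at most $d+1$. Hence $G_t>0$ implies $G_t\ge(d+1)^{-2}$. So if $\sum_tG_t\le4krB$, then \help\ is called at most $N=4krB(d+1)^2$ times. The probability that one of its first $\lfloor N\rfloor$ noises exceeds $\frac18$ in magnitude is at most
$$2N\exp\Big(-\frac1{128\sigma^2}\Big)=2N\exp\Big(-\frac{k\eps^2}{2048\,rB}\Big)\le e^{-r},$$
by \eqref{eq:k}.

Thus $\View^b$ and $U^b$ are within statistical distance $2e^{-r}$. For every event $F$,
$$\Pr[\View^b\in F]\le e^\eps\Pr[U^{1-b}\in F]+3e^{-r}\le e^\eps\Pr[\View^{1-b}\in F]+(3+2e)e^{-r},$$
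and $(3+2e)e^{-r}\le\delta$.
\end{proof}

\subsubsection{Utility analysis of \EV}

In this subsection the adversary may see the entire state of the algorithm, and may choose $y_t$ after seeing $\hat y_t$.

\begin{lemma}\label{lem:util}
Consider a set of rounds in which the membership of round $t$ is determined before its columns are drawn. Suppose that in every row, the updates made in these rounds always have total loss at most $R$. Then the number $M$ of mistakes in these rounds satisfies $\E[M]\le8R$, and $\Pr[M>16R+16\ln\frac1\beta]\le\beta$ for all $\beta\in(0,1)$.
\end{lemma}

\begin{proof}
By monotone convergence it suffices to consider the first $T$ rounds. For a round $t$ in the set, let $X_{t,a}$ be the loss of the update made in row $a$. For other rounds let $X_{t,a}=0$. Let $\mu_{t,a}$ be the mean of $X_{t,a}$ given everything that precedes the draw of $c_{t,a}$. Then $\sum_{t,a}X_{t,a}\le rR$, and every round $t$ in the set has $\sum_a\mu_{t,a}=r(1-p_t(y_t))$.

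If $p_t(y_t)\ge\frac78$, then $\hat y_t=y_t$ for every value of $Z_t$. So a mistake requires $1-p_t(y_t)>\frac18$, and hence $M\le\frac8r\sum_{t,a}\mu_{t,a}$. Both claims now follow from Lemma~\ref{lem:mart}.
\end{proof}

\begin{theorem}\label{thm:utility}
\EV\ has the following guarantees.
\begin{enumerate}
\item For as long as the stream is legal, it makes at most $8kd$ mistakes in expectation, and at most $16kd+16\ln\frac1\beta$ mistakes with probability at least $1-\beta$.
\item Condition on an arbitrary history before round $s$. For as long as the examples from round $s$ onward form a legal sequence, the same bounds hold for these rounds with $k\Lambda$ in place of $kd$.
\end{enumerate}
\end{theorem}

\begin{proof}
Whether the examples up to round $t$ are legal is determined before the columns of round $t$ are drawn. Each copy receives a subsequence of a legal sequence, which is itself legal. By Items~\ref{it:init} and~\ref{it:any} of Theorem~\ref{thm:ladder}, Lemma~\ref{lem:util} applies with $R=kd$ and with $R=k\Lambda$, respectively.
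\end{proof}

Theorems~\ref{thm:privacy} and~\ref{thm:utility}, together with \eqref{eq:kbound}, prove Theorem~\ref{thm:intro}. A different choice of $\AAA$ handles corruptions inside the stretch, although not necessarily efficiently.

\begin{corollary}\label{cor:noise}
Every class of Littlestone dimension $d$ has an $(\eps,\delta)$-private predictor with the following property. Fix an interval of rounds and a number $Q$. Suppose that the examples in the interval can always be made realizable by deleting at most $Q$ of them. Then the expected number of mistakes in the interval is $O\big((kd+Q)\log(2d)\big)$, where $k$ satisfies \eqref{eq:kbound}.
\end{corollary}

\begin{proof}
We use the splitting method of \citet{AL99}. Let $\AAA$ have mistake bound $d$. The learner $\AAA'$ keeps weighted lists, starting from the empty list with weight $1$, and predicts by the weighted plurality of $\AAA(L,x)$. When it errs, it replaces every erring list $L$ by two lists, $L$ itself and $L$ with the example appended. Each gets a quarter of the weight of $L$.

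In such a round at least half of the weight errs, so the total weight is multiplied by at most $\frac34$. Suppose that deleting $q$ examples makes the input realizable, and follow the list that accepts exactly the non-deleted examples offered to it. It is split at most $d+q$ times. So the number $m$ of errors satisfies $4^{-(d+q)}\le(3/4)^m$, and $m\le5(d+q)$. In particular, every sequence with $q\le d$ is legal for $\AAA'$ with the bound $10d$.

Run \EV\ with $\AAA'$ and $10d$, and let $k$ and $\Lambda$ be the resulting parameters. Suppose that a copy receives $q$ of the deleted examples of the interval. Its updates in the interval split into at most $1+q/d$ consecutive legal pieces, each of loss at most $\Lambda$. The total loss in a row is thus at most $\Lambda(k+Q/d)$, and Lemma~\ref{lem:util} completes the proof.
\end{proof}

\subsection{Bandit feedback}

Now let $|Y|=K$ be finite. The adversary fixes $(x_t,y_t)$ before the prediction, and the predictor learns only whether $\hat y_t=y_t$. Privacy is as in Definition~\ref{def:priv}, with this feedback. Let $\AAA$ be a deterministic learner that makes at most $d$ mistakes on realizable sequences with this feedback. We make three changes to \EV.

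\begin{enumerate}
\item If no label passes the test in Step~\ref{step:out}, output a uniformly random label.
\item Let $W_t$ be the set of labels refuted in round $t$. That is, $W_t=\{\hat y_t\}$ after a mistake, and $W_t=Y\setminus\{\hat y_t\}$ otherwise. Copies are updated with $(x_t,W_t)$. A list now stores only points, and $\AAA(L,x)$ is the prediction of $\AAA$ on $x$ after being told that it erred on each point of $L$. Rung $j$ is wrong if $\AAA(L_j,x_t)\in W_t$, and the loss of an update is $w(W_t)$.
\item Define $k$ and $\sigma$ using $B'=3KB$ in place of $B$.
\end{enumerate}

\begin{theorem}\label{thm:bandit}
The modified algorithm is $(\eps,\delta)$-private. On an infinite, adaptively chosen, realizable stream, its expected number of mistakes is at most
$$8Kkd=O\left(\frac{K^2d^2\log(2d)}{\eps^2}\cdot\log\frac1\delta\cdot\log\frac{Kd}{\eps\delta}\right).$$
\end{theorem}

\begin{proof}
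The proofs of Items~\ref{it:tokens} and~\ref{it:forget} of Theorem~\ref{thm:ladder} use only two facts about updates. First, whether a list is wrong, and what is appended to it, are determined by the list and the update. Second, the loss is the fraction of tokens on wrong rungs. Both facts still hold. Since $y_t\notin W_t$, every point in a list is a true error of $\AAA$, so Item~\ref{it:init} holds on realizable streams as well.

For privacy we repeat the proof of Theorem~\ref{thm:privacy}, with the abort threshold $4krB'$ and with a uniform label in place of $y_{\rm def}$. The state before the challenge does not depend on $b$. So \Sim\ can sample the hidden prediction and the refuted set for each of the two challenge examples, and update the two versions accordingly. In later rounds $W_t$ is determined by $y_t$ and by the released $\hat y_t$, so both versions receive the same updates.

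The only step that needs a new argument is the bound on event (i). Let $I_t$ indicate that round $t$ has a candidate and that $\hat y_t=y_t^*$. If $I_t=1$, then $W_t$ is $\{y_t^*\}$ or its complement, and so \eqref{eq:exchange} holds. The earlier argument, applied to $g_{t,a}I_t$, gives $\sum_tG_tI_t\le4krB$ except with probability $e^{-r}$.

In a round with a candidate, either the candidate passes the test or the output is uniform. So $I_t=1$ with probability at least $1/K$, given the past and the current example. Apply Lemma~\ref{lem:mart} to the variables $G_tI_t/r\in[0,1]$, with $u=r$. Except with further probability $e^{-r}$, and using $r\le k$,
$$\frac1{rK}\sum_tG_t\le8kB+2r\le12kB,\qquad\text{that is,}\qquad\sum_tG_t\le4krB'.$$
Hence $\View^b$ and $U^b$ are within statistical distance $3e^{-r}$. The additive privacy error is $(4+3e)e^{-r}\le13e^{-r}\le\delta$.

For utility, a mistake again requires $p_t(y_t)<\frac78$. Consider such a round. If a label other than $y_t$ passes the test, then $p_t(W_t)\ge\frac58$. If $y_t$ is output, then $p_t(W_t)>\frac18$. One of these two events has conditional probability at least $1/K$ for every value of $Z_t$, so the conditional mean of $p_t(W_t)$ is at least $\frac1{8K}$. On the other hand, the updates of round $t$ have expected total loss $r\cdot p_t(W_t)$, and all updates together have loss at most $rkd$. Thus $\E\sum_tp_t(W_t)\le kd$, and the expected number of rounds with $p_t(y_t)<\frac78$ is at most $8Kkd$.
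\end{proof}

\section{A Lower Bound}\label{sec:lower}

A standard group-privacy argument shows that a polynomial dependence on each of $d$, $\frac1\eps$ and $\log\frac1\delta$ is necessary. Let $C_d$ be the class of indicator functions of subsets of $\mathbb N$ of size at most $d$. Its Littlestone dimension is $d$.

\begin{proposition}\label{prop:lower}
Let $\delta\le\eps^2$. If an $(\eps,\delta)$-private predictor makes at most $M<\infty$ expected mistakes on every fixed stream realizable by $C_d$, then $M\ge\frac d2\big\lfloor\frac1{4\eps}\ln\frac1\delta\big\rfloor$.
\end{proposition}

\begin{proof}
Let $n=\lfloor\frac1{4\eps}\ln\frac1\delta\rfloor$ and assume that $n\ge1$. Since $\eps\ge\sqrt\delta$, we have $n\delta e^{\eps n}\le\frac14\delta^{1/4}\ln\frac1\delta\le\frac1e$. For $j=0,\dots,d$ we construct a finite realizable sequence with $j$ distinct positive points, on which the predictor makes at least $jn/2$ expected mistakes. For $j=0$ take the empty sequence.

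Given the sequence for $j<d$, append infinitely many blocks. Each block consists of $n$ copies of $(x,0)$, for a point $x$ that has not appeared before. This stream is realizable, so all but finitely many blocks contribute at most $\delta$ expected mistakes. Cut the stream after one such block, and change the labels in that block to $1$. The result is realizable and has $j+1$ positive points.

Before the change, the $s$th prediction in the block was $1$ with probability at most $\delta$. This prediction is affected by $s-1$ changed labels. Changing them one at a time and applying privacy each time shows that it is now $1$ with probability at most $s\delta e^{\eps s}\le\frac12$. So the block contributes at least $n/2$ expected mistakes.
\end{proof}

\begin{remark}
\citet{Ste24} also considers a privacy parameter $\boldsymbol\delta(i)$ that tends to zero with the arrival time $i$. In our setting this is incompatible with a uniform finite mistake bound for $C_d$. The blocks in the proof above can be taken arbitrarily late, so the lower bound would hold for every small $\delta$. This is why $\delta$ is fixed in Theorem~\ref{thm:intro}, as it is in Theorem~\ref{thm:sanyal}.
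\end{remark}

\end{document}
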